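# Minimax Theorems for κ-Convex-Concave Vector-Valued Functions: Efficient Saddle Points Exist for Two Criteria and May Fail for Three

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask whether Sion's minimax theorem [Si] survives when the payoff is a vector and each player wants an efficient (Pareto optimal) reply. We keep Sion's topological hypotheses: the strategy sets are compact and convex, and each criterion is lower semicontinuous in the variable of the minimizer and upper semicontinuous in that of the maximizer. Convexity is measured on a scale $1\le\kappa<\infty$. A function is *$\kappa$-convex* if it satisfies Jensen's inequality after the weight of the larger value has been multiplied by $\kappa$. Thus $\kappa=1$ means convexity, and the inequality tends to that of quasiconvexity as $\kappa\to\infty$. The main examples are ratios, as in von Neumann's model [Ne], and increasing bi-Lipschitz transforms of convex functions.

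The answer depends on the number $m$ of criteria. Two $\kappa$-convex-concave criteria always have an efficient saddle point, whose value is given by a minimax formula (Theorem 3.1). For three criteria this is false for every $\kappa>1$, even for ratios of bounded, separately continuous biaffine functions (Theorem 4.1). Hence existence is guaranteed **exactly when $m\le2$ or $\kappa=1$**. A bounded counterexample needs two infinite-dimensional strategy sets (Theorem 3.5). Also, $\kappa$-convexity cannot be replaced by semistrict quasiconvexity in the theorem for two criteria (Example 3.4).

The threshold has a simple explanation. In a ratio game, saddle points with common weights are related to critical points of the value of a weighted game, regarded as a function of the weights. Under separate continuity this function may be differentiable with a discontinuous gradient. For two criteria the weights range over an interval, where Rolle's theorem still applies. For three they range over a triangle, where such a function can have a mountain pass and no critical point.

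Vector saddle points and minimax theorems were studied by Shapley [Sh], Nieuwenhuis [Ni], Ferro [F], Tanaka [T1, T2], and Luc and Vargas [L-V]; for the failure of the lexicographic version see [K]. In our setting *weakly* efficient saddle points are immediate, since any saddle point of the first criterion is one. Efficient ones are usually obtained by applying a scalar theorem to a positive combination of the criteria, which must then be assumed quasiconvex-quasiconcave. A sum of $\kappa$-convex functions need not be quasiconvex, however close $\kappa>1$ is to $1$.

Our starting point is the paper of Georgiev and Tanaka [G-T]. They prove a Ky Fan type inequality of mixed kind, a minimax theorem with efficient values under separate semicontinuity and proper quasiconvexity, and a theorem on weakly efficient loose saddle points under joint semicontinuity. Our positive result for two criteria rests on an efficient form of their mixed inequality. We treat single-valued payoffs, for which loose and ordinary saddle points coincide.

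## 2 κ-convexity and an efficient Ky Fan type inequality of mixed kind

Throughout, $X$ and $Y$ are nonempty compact convex subsets of Hausdorff topological vector spaces, and $1\le\kappa<\infty$. In $\mathbf R^m$ we write $u\le w$ if $u_i\le w_i$ for all $i$, and $u\ll w$ if $u_i<w_i$ for all $i$.

We use Sion's theorem in the following form. If $g:X\times Y\to\mathbf R$ is lower semicontinuous and quasiconvex in $x$, and upper semicontinuous and quasiconcave in $y$, then $\min_x\max_y g=\max_y\min_x g$, and $g$ has a saddle point.

**Definition 2.1** *A function $g:X\to\mathbf R$ is called $\kappa$-convex if*
$$g((1-s)x_0+sx_1)\le\frac{(1-s)g(x_0)+\kappa s\,g(x_1)}{(1-s)+\kappa s}$$
*whenever $g(x_0)\le g(x_1)$ and $s\in[0,1]$. It is called $\kappa$-concave if $-g$ is $\kappa$-convex.*

This is a uniform version of the B-vexity of Bector and Singh [B-S]. It implies semistrict quasiconvexity: $g$ is quasiconvex, and $g<g(x_1)$ on the open segment whenever $g(x_0)<g(x_1)$.

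If $A$ is convex, $B$ is positive and affine, and $\sup B\le\kappa\inf B$, then $g=A/B$ is $\kappa$-convex. Indeed, $g((1-s)x_0+sx_1)$ is at most the mean of $g(x_0)$ and $g(x_1)$ with weights $(1-s)B(x_0)$ and $sB(x_1)$. Another example is $\phi\circ A$, where $A$ is convex and all difference quotients of $\phi$ lie in $[1,\kappa]$.

For $K\ge1$ put $\psi_K(t)=\max\{t,Kt\}$, and apply $\psi_K$ to vectors coordinatewise. Our scalarizing function is
$$h_K(d)=\sum_i\psi_K(d_i)=K\sum_i d_i^+-\sum_i d_i^-,\qquad d\in\mathbf R^m .$$
It is continuous, sublinear and strictly increasing in each coordinate, and $h_K\circ\psi_\kappa=h_{\kappa K}$.

**Lemma 2.2** *Let $g$ be $\kappa$-convex, let $\bar x=\sum_j\alpha_jx_j$ be a finite convex combination, and let $c\in\mathbf R$. If*
$$\sum_j\alpha_j\psi_\kappa(g(x_j)-c)\le0,$$
*then $g(\bar x)\le c$. If the sum is negative, then $g(\bar x)<c$.*

**Proof.** We may assume that all $\alpha_j>0$. Put $d_j=g(x_j)-c$, $P=\sum\alpha_jd_j^+$ and $N=\sum\alpha_jd_j^-$, so that $\kappa P\le N$. If $P=0$, quasiconvexity gives $g(\bar x)\le c$.

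Let $P>0$. For each pair $(j,k)$ with $d_j>0>d_k$, let $x_{jk}$ be the barycentre of the masses
$$u_{jk}=\alpha_j\alpha_k|d_k|/N\ \text{ at }x_j,\qquad u'_{jk}=\alpha_j\alpha_kd_j/P\ \text{ at }x_k .$$
Since $\kappa u_{jk}d_j+u'_{jk}d_k=\alpha_j\alpha_kd_j|d_k|(\kappa/N-1/P)\le0$, Definition 2.1 gives $g(x_{jk})\le c$. We have $\sum_ku_{jk}=\alpha_j$ and $\sum_ju'_{jk}=\alpha_k$. Hence $\bar x$ is a convex combination of the points $x_{jk}$ and of the points $x_j$ with $d_j=0$, and $g(\bar x)\le c$ by quasiconvexity.

For the last assertion, decrease $c$ slightly. ■

**Definition 2.3** *A mapping $f:X\times Y\to\mathbf R^m$ is called a $\kappa$-saddle function if every $f_i(\cdot,y)$ is lower semicontinuous and $\kappa$-convex, and every $f_i(x,\cdot)$ is upper semicontinuous and $\kappa$-concave.*

*A point $(x_0,y_0)$ with value $z=f(x_0,y_0)$ is called an efficient saddle point if $f(x,y_0)\le z$ implies $f(x,y_0)=z$, and $f(x_0,y)\ge z$ implies $f(x_0,y)=z$. It is called a proper saddle point if, for some $K\ge1$,*
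$$h_K(f(x,y_0)-z)\ge0\quad\text{and}\quad h_K(z-f(x_0,y))\ge0\qquad\forall x\in X,\ y\in Y.$$

At a proper saddle point, the total gain of a deviating player is at most $K$ times his total loss. This is proper efficiency in the sense of Geoffrion [G], and it implies efficiency. Passing from $f$ to $(y,x)\mapsto-f(x,y)$ exchanges the players and preserves all these notions.

We shall consider vectors $z\in\mathbf R^m$ which the maximizer can reach against every strategy:
$$\forall x\in X\ \ \exists y\in Y:\quad f(x,y)\ge z. \tag{1}$$

**Proposition 2.4** *Let $f$ be a $\kappa$-saddle function and let $z$ satisfy (1). Let $x_0,\dots,x_n\in X$, and let $\alpha_0,\dots,\alpha_n$ be a continuous partition of unity on $Y$. Then there exists $y\in Y$ such that*
$$\sum_j\alpha_j(y)\,\psi_\kappa(f(x_j,y)-z)\ge0 .$$

**Proof.** Let $u(y)$ be the smallest coordinate of the left-hand side. The function $u$ is upper semicontinuous, so it is enough to show that $\sup u\ge0$.

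Fix $\varepsilon>0$. By (1), the open sets $V_y=\{x:f_i(x,y)>z_i-\varepsilon\ \forall i\}$ cover $X$. Choose a finite subcover $V_{y_1},\dots,V_{y_k}$ and a subordinate partition of unity $\beta=(\beta_1,\dots,\beta_k)$. For $t$ in the standard simplex of $\mathbf R^k$ put
$$y(t)=\sum_lt_ly_l,\qquad x(t)=\sum_j\alpha_j(y(t))\,x_j .$$
By Brouwer's theorem $t=\beta(x(t))$ for some $t$. Write $x=x(t)$ and $y=y(t)$.

We have $x\in V_{y_l}$ whenever $t_l>0$, so quasiconcavity gives $f_i(x,y)>z_i-\varepsilon$ for all $i$. By Lemma 2.2,
$$\sum_j\alpha_j(y)\,\psi_\kappa(f_i(x_j,y)-z_i+\varepsilon)>0\qquad\forall i .$$
Hence $u(y)>-\kappa\varepsilon$. ■

The following alternative has the shape of [G-T, Theorem 2.5]. Its second case also excludes improvements lying on the boundary of the ordering cone.

**Theorem 2.5 (Efficient Ky Fan type inequality of mixed kind).** *Let $f:X\times Y\to\mathbf R^m$ be a $\kappa$-saddle function and $z\in\mathbf R^m$. Then there exists $x_0\in X$ with $f(x_0,y)\not\ge z$ for all $y\in Y$, or there exists $y_0\in Y$ with $h_\kappa(f(x,y_0)-z)\ge0$ for all $x\in X$.*

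**Proof.** Suppose that both assertions fail. Then (1) holds, and finitely many open sets $\{y:h_\kappa(f(x_j,y)-z)<0\}$ cover $Y$. Apply Proposition 2.4 to a subordinate partition of unity and add the $m$ coordinates. We get $\sum_j\alpha_j(y)h_\kappa(f(x_j,y)-z)\ge0$ for some $y$, although every term with $\alpha_j(y)>0$ is negative. ■

## 3 Minimax theorems

**Theorem 3.1 (Minimax theorem I).** *Let $f:X\times Y\to\mathbf R^2$ be a $\kappa$-saddle function. Then $f$ has a proper, hence efficient, saddle point.*

*More precisely, let $v_i=\min_x\max_yf_i=\max_y\min_xf_i$, fix a vector $e\gg0$, and put*
$$\mu=\min_{x\in X}\max_{y\in Y}\min_{i}\frac{f_i(x,y)-v_i}{e_i},\qquad \nu=\max_{y\in Y}\min_{x\in X}\max_{i}\frac{f_i(x,y)-v_i}{e_i}.$$
*Then $\mu\le0\le\nu$, and the following vector is the value of a proper saddle point:*

- (a) *$v+\mu e$, if $\mu<0$;*
- (b) *$v+\nu e$, if $\nu>0$;*
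- (c) *$v$, if $\mu=\nu=0$.*

The proof uses a lemma which completes a single strategy to a saddle point. It holds for any number of criteria.

**Lemma 3.2** *Let $f:X\times Y\to\mathbf R^m$ be a $\kappa$-saddle function and let $z$ satisfy (1). Suppose that $x_0\in X$ and $K\ge1$ satisfy*
$$h_K(z-f(x_0,y))\ge0\qquad\forall y\in Y. \tag{2}$$
*Then there exists $y_0\in Y$ such that $f(x_0,y_0)=z$ and $h_{\kappa^2K}(f(x,y_0)-z)\ge0$ for all $x\in X$. In particular, $(x_0,y_0)$ is a proper saddle point.*

**Proof.** The set $M=\{y:f(x_0,y)\ge z\}$ is closed, and it is nonempty by (1). By (2), $f(x_0,y)=z$ on $M$.

Suppose that no point of $M$ has the required property. Then $M$ is covered by finitely many open sets
$$U_j=\{y:h_{\kappa^2K}(f(x_j,y)-z)<0\},\qquad j=1,\dots,n .$$
Put $U_0=Y\setminus M$, and take a partition of unity $\alpha_0,\dots,\alpha_n$ subordinate to $U_0,\dots,U_n$. Proposition 2.4 gives $y$ such that $\alpha_0(y)a+b\ge0$, where
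$$a=\psi_\kappa(f(x_0,y)-z),\qquad b=\sum_{j\ge1}\alpha_j(y)\,\psi_\kappa(f(x_j,y)-z).$$

If $\alpha_0(y)=1$, then $a\ge0$, so $y\in M\cap U_0$, which is impossible. Hence $\alpha_j(y)>0$ for some $j\ge1$, and by sublinearity
$$h_{\kappa K}(b)\le\sum_{j\ge1}\alpha_j(y)\,h_{\kappa^2K}(f(x_j,y)-z)<0. \tag{3}$$
On the other hand, put $d=z-f(x_0,y)$. The coordinates of $-a$ have positive parts $d_i^+$ and negative parts $\kappa d_i^-$. By monotonicity and (2),
$$h_{\kappa K}(b)\ge\alpha_0(y)\,h_{\kappa K}(-a)=\alpha_0(y)\,\kappa\,h_K(d)\ge0,$$
contrary to (3).

The last assertion follows because $h_{\kappa^2K}\ge h_K$. ■

**Proof of Theorem 3.1.** The two expressions for $v_i$ agree by Sion's theorem, and all extrema are attained by semicontinuity. Keeping only the index $i=1$ shows that $\mu\le0\le\nu$. By the definition of $\mu$, the vector $z=v+\mu e$ satisfies (1).

(a) Let $x_0$ attain the minimum defining $\mu$. Then no $y$ satisfies $f(x_0,y)\gg z$. By Lemma 2.2, applied to the functions $-f_i(x_0,\cdot)$, no convex combination of the vectors $\psi_\kappa(z-f(x_0,y))$, $y\in Y$, is $\ll0$. By separation there exists $\lambda\ge0$, $\lambda\ne0$, such that
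$$\langle\lambda,\psi_\kappa(z-f(x_0,y))\rangle\ge0\qquad\forall y\in Y. \tag{4}$$

If $\lambda_2=0$, then (4) gives $\max_yf_1(x_0,y)\le z_1<v_1$, contrary to the definition of $v_1$. In the same way $\lambda_1\ne0$. This is the only step which uses $m=2$. Now (4) implies (2) with $K=\kappa\max_i\lambda_i/\min_i\lambda_i$, and Lemma 3.2 applies.

(b) Exchange the players in (a).

(c) Since $\nu=0$, for every $y$ there exists $x$ with $f(x,y)\le v$. Theorem 2.5, with the players exchanged, gives $x_0$ such that $h_\kappa(v-f(x_0,y))\ge0$ for all $y$. Since $z=v$ satisfies (1), Lemma 3.2 applies again. ■

Denote by $\operatorname{Min}S$ and $\operatorname{Max}S$ the sets of minimal and maximal points of $S\subset\mathbf R^2$. The value $z$ found above belongs to both $\bigcup_x\operatorname{Max}f(x,Y)$ and $\bigcup_y\operatorname{Min}f(X,y)$. If $f$ is bounded, compactness therefore gives
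$$z'\in\operatorname{Min}\ \overline{\bigcup_x\operatorname{Max}f(x,Y)},\qquad z''\in\operatorname{Max}\ \overline{\bigcup_y\operatorname{Min}f(X,y)}$$
with $z'\le z\le z''$. This is a minimax inequality of the type of [G-T, Theorem 3.3], with an attained saddle value between its two sides.

**Corollary 3.3 (Ratio games).** *Let $A_1,\dots,A_m:X\times Y\to\mathbf R$ be convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$. Let $B_1,\dots,B_m$ be biaffine, separately continuous and bounded between two positive constants. If at most two of the functions $B_i$ are distinct, then $(A_1/B_1,\dots,A_m/B_m)$ has an efficient saddle point.*

**Proof.** Add up the ratios having the same denominator, an empty sum being $0$. This gives a $\kappa$-saddle function into $\mathbf R^2$ for some $\kappa$. Its efficient saddle points are efficient for the original payoff. ■

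**Example 3.4** Let $X=Y=[0,1]$ and
$$f_1(0,y)=-y,\qquad f_1(x,y)=xy\ \ (x>0),\qquad f_2(x,y)=-x(1-y).$$
Both functions are affine in $y$, and lower semicontinuous and semistrictly quasiconvex in $x$. The only efficient reply to $x=0$ is $y=0$, and the only efficient reply to $y=0$ is $x=1$. The only efficient reply to $x>0$ is $y=1$, and the only efficient reply to $y=1$ is $x=0$. So there is no efficient saddle point.

**Theorem 3.5 (Minimax theorem II).** *Let $f:X\times Y\to\mathbf R^m$ be a bounded $\kappa$-saddle function. Suppose that $X$ or $Y$ is finite-dimensional, or that $f$ is jointly continuous. Then $f$ has a proper saddle point.*

**Proof.** Let $|f_i|\le L$. Definition 2.1 gives
$$f_i((1-s)x+sx',y)\le f_i(x,y)+2\kappa Ls\qquad\forall s\in[0,1]. \tag{5}$$

Take finite sets $F=\{x_j\}\subset X$ and $G=\{y_l\}\subset Y$. For probability vectors $\alpha,\beta$ write $x=\sum\alpha_jx_j$ and $y=\sum\beta_ly_l$. A sequence of probability vectors converging to $\alpha$ can be written as $(1-s_k)\alpha+s_k\alpha^k$, with probability vectors $\alpha^k$ and $s_k\to0$. Hence (5) and upper semicontinuity in $y$ show that $f_i(x,y)$ is upper semicontinuous in $(\alpha,\beta)$. Exchanging the players, we see that it is continuous.

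We now use the mapping of Nash [Na]. Put
$$a_j=\big[h_\kappa(f(x_j,y)-f(x,y))\big]^-,\qquad b_l=\big[h_\kappa(f(x,y)-f(x,y_l))\big]^- .$$
By Brouwer's theorem there is a point where $\alpha_j=(\alpha_j+a_j)/(1+\sum_ka_k)$ and $\beta_l=(\beta_l+b_l)/(1+\sum_kb_k)$ for all $j,l$.

If $\sum_ka_k>0$ at this point, then $a_j>0$ whenever $\alpha_j>0$. So $\sum_j\alpha_j\psi_\kappa(f_i(x_j,y)-f_i(x,y))<0$ for some $i$, and Lemma 2.2 gives the absurd inequality $f_i(x,y)<f_i(x,y)$. Thus all $a_j$ vanish, and likewise all $b_l$.

Direct the pairs $n=(F,G)$ by inclusion. We have obtained a net $(x^n,y^n)$, with values $z^n=f(x^n,y^n)$, such that for any fixed $x\in X$ and $y\in Y$, eventually
$$h_\kappa(f(x,y^n)-z^n)\ge0,\qquad h_\kappa(z^n-f(x^n,y))\ge0. \tag{6}$$
Pass to a subnet with $(x^n,y^n,z^n)\to(\bar x,\bar y,z)$. By semicontinuity,
$$h_\kappa(f(x,\bar y)-z)\ge0,\qquad h_\kappa(z-f(\bar x,y))\ge0\qquad\forall x\in X,\ y\in Y. \tag{7}$$
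It remains to show that $f(\bar x,\bar y)=z$. This is clear if $f$ is jointly continuous.

Otherwise we may assume that $X$ is finite-dimensional. Take $x^\circ$ in its relative interior, fix $s\in(0,1)$, and put $x_s=(1-s)\bar x+sx^\circ$. Eventually $x_s\in(1-s)x^n+sX$. By (5), all coordinates of $f(x_s,y^n)-z^n$ are then at most $2\kappa Ls$. By (6), they are therefore eventually at least $-2m\kappa^2Ls$. Passing to the limit and using (5) again,
$$f_i(\bar x,\bar y)+2\kappa Ls\ge f_i(x_s,\bar y)\ge z_i-2m\kappa^2Ls .$$
Letting $s\to0$ gives $f(\bar x,\bar y)\ge z$, and the second inequality in (7) forces equality. ■

## 4 A ratio game without efficient saddle points

**Theorem 4.1 (Nonexistence for three criteria).** *For every $\kappa>1$ there exist a metrizable compact convex subset $X=Y$ of a locally convex space and bounded, separately continuous biaffine functions $A_i,B_i:X\times Y\to\mathbf R$, $i=1,2,3$, with $B_i>0$ and $\sup B_i\le\kappa\inf B_i$, such that the $\kappa$-saddle function*
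$$f=(A_1/B_1,\ A_2/B_2,\ A_3/B_3)$$
*has no efficient saddle point.*

We need four lemmas. The first three produce a game whose weighted value has no critical point at positive weights. The fourth will force the two players to use the same weights. Differentiability is meant in the sense of Fréchet.

A level set of a differentiable function of two variables can branch at a point where the gradient is not zero; see Elekes [El]. We use this phenomenon in the following form.

**Lemma 4.2** *There exists a differentiable function $\Theta:\mathbf R^2\to\mathbf R$, with bounded gradient and compact support in $(-1,1)^2$, such that $E(a,b)=ab+\Theta(a,b)$ has no critical point.*

**Proof.** Let $\tau$ be smooth and nondecreasing, with $\tau=-1$ on $(-\infty,-2]$ and $\tau=1$ on $[-1,\infty)$. Put $\sigma(a,b)=\tau(a/\sqrt{|b|})$ for $b\neq0$. Put $\sigma(a,0)=-1$ for $a<0$ and $\sigma(a,0)=1$ for $a\ge0$. Away from the origin, $\sigma$ is smooth and $\sigma_a\ge0$.

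Since $\sigma=1$ unless $|b|<a^2$, we have $|b\sigma-b|\le2a^2$. So $b\sigma$ is also differentiable at the origin, with gradient $(0,1)$. For $b\ne0$ and $t=a/\sqrt{|b|}$, its partial derivatives are $\pm\sqrt{|b|}\,\tau'(t)$ and $\tau(t)-t\tau'(t)/2$. Its gradient is therefore locally bounded.

Choose a smooth $\chi\ge0$ with compact support in $(-1,1)^2$, $\chi(0,0)>0$ and $|\chi_a|<1$. Put $\Theta=\chi b\sigma$. For $b\ne0$,
$$E_a=b\,(1+\chi_a\sigma+\chi\sigma_a)\ne0 .$$
For $b=0$ we have $E_b=a+\chi(a,0)\sigma(a,0)$, which is negative for $a<0$ and positive for $a\ge0$. ■

For $\lambda=(\lambda_1,\lambda_2)\in\mathbf R^2$ we always put $\lambda_3=1-\lambda_1-\lambda_2$. Let $T$ be the open triangle where $\lambda_1,\lambda_2,\lambda_3>0$. Points of $\mathbf R^5$ are written $\pi=(\lambda_1,\lambda_2,w_1,w_2,w_3)$. For $z\in\mathbf R^3$ define the affine mapping
$$\pi_z(\lambda)=(\lambda_1,\lambda_2,\lambda_1z_1,\lambda_2z_2,\lambda_3z_3).$$

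**Lemma 4.3** *Let $\Omega\subset\mathbf R^5$ be a ball and $\delta>0$. There exists a differentiable $\theta:\mathbf R^5\to\mathbf R$, with $\theta(0)=0$ and $|\nabla\theta|\le\delta$ on $\Omega$, such that for*
$$W(\pi)=\lambda_1\lambda_2-w_1-w_2-w_3+\theta(\pi)$$
*none of the functions $W\circ\pi_z$, $z\in\mathbf R^3$, has a critical point in $T$.*

**Proof.** For $\pi$ with $\lambda\in T$ put $z_i=w_i/\lambda_i$, $c=(z_2-z_3,\ z_1-z_3)$ and $c_3=1-c_1-c_2$. Let $O$ be the open set where $\lambda\in T$ and $c\in T$. For $0<\varepsilon\le1/4$ define
$$\rho=\varepsilon c_1c_2c_3,\qquad\theta(\pi)=\rho^2\,\Theta\Big(\frac{\lambda-c}{\rho}\Big)\quad\text{on }O,$$
and put $\theta=0$ outside $O$. Write $c_*=\min\{c_1,c_2,c_3\}$, so that $\rho\le\varepsilon c_*$ on $O$.

The function $\theta$ is differentiable on $O$. It vanishes near any point of $O$ where $(\lambda-c)/\rho\notin(-1,1)^2$. At the other points of $O$ we have $|\lambda_i-c_i|<2\rho$ for $i=1,2,3$, whence
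$$\min_i\lambda_i\ge c_*/2. \tag{8}$$

On $O\cap\Omega$ the vector $z$ is bounded, since $|z_i-z_j|<1$ and some $\lambda_j\ge1/3$. So at the points of $O\cap\Omega$ satisfying (8), the derivative of $c$ with respect to $\pi$ is at most a constant times $1/c_*$. The gradient of $\theta$ with respect to $(\lambda,c)$ is at most a constant times $\rho$. Hence $|\nabla\theta|\le C\varepsilon$ on $O\cap\Omega$, with $C$ independent of $\varepsilon$.

Now let $\pi^0\notin O$, and let $\pi$ be a nearby point with $\theta(\pi)\ne0$. Then $c_*$ is at most a constant times $|\pi-\pi^0|$. This follows from (8) if $\lambda(\pi^0)\notin T$, and otherwise from the smoothness of $c$ near $\pi^0$, where $c(\pi^0)\notin T$. Since $|\theta(\pi)|\le c_*^2\sup|\Theta|$, the function $\theta$ is differentiable at $\pi^0$ with zero gradient. We choose $\varepsilon$ with $C\varepsilon\le\delta$.

Finally, fix $z$. On $\pi_z(T)$ the point $c$ is constant, and
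$$\lambda_1\lambda_2-\sum_i\lambda_iz_i=(\lambda_1-c_1)(\lambda_2-c_2)-c_1c_2-z_3 .$$
If $c\notin T$, this expression equals $W\circ\pi_z$ on $T$, and its only critical point $c$ lies outside $T$. If $c\in T$, then $W\circ\pi_z=\rho^2E((\lambda-c)/\rho)-c_1c_2-z_3$ on $T$, and Lemma 4.2 applies. ■

The next lemma will turn $W$ into the value of a game. Representing a function as a minimax of affine functions by means of a mean gradient is a device from the theory of Hamilton–Jacobi equations [Ev]. We need a mean gradient which is separately continuous although $\nabla\theta$ is discontinuous.

**Lemma 4.4** *Let $P\subset\mathbf R^d$ be compact, and let $\Omega$ be a ball containing all points within distance $\operatorname{diam}P$ of $P$. Let $\theta:\mathbf R^d\to\mathbf R$ be differentiable, with $|\nabla\theta|\le\delta$ on $\Omega$. Then there exists a separately continuous Borel mapping $Q:P\times P\to\mathbf R^d$ such that*
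$$|Q|\le(\sqrt d+1)\delta,\qquad Q(p,p)=\nabla\theta(p),\qquad\langle Q(p,q),q-p\rangle=\theta(q)-\theta(p).$$

**Proof.** Put $Q(p,p)=\nabla\theta(p)$. For $r=|p-q|>0$, let $R$ be the vector with coordinates $(\theta(p+re_k)-\theta(p))/r$, where $e_k$ are the coordinate vectors, and put
$$Q(p,q)=R+\big(\theta(q)-\theta(p)-\langle R,q-p\rangle\big)\frac{q-p}{r^2}.$$
The last identity in the statement is clear. The component of $Q$ along $q-p$ has length at most $\delta$, and the orthogonal component has length at most $|R|\le\sqrt d\,\delta$. The mapping $Q$ is Borel, and it is continuous off the diagonal.

Let one of $p,q$ be fixed at $p^0$ while the other tends to $p^0$. All the points $p$, $q$, $p+re_k$ lie within $2r$ of $p^0$. Differentiability at $p^0$ shows that $R\to\nabla\theta(p^0)$ and that the second term of $Q$ tends to $0$. ■

Let $S=\{(\xi,s)\in L^2[0,1]\times\mathbf R:\|\xi\|^2\le s\le1\}$, with the weak topology. This set is convex, compact and metrizable. Put $(D\eta)(u)=u\,\eta(u)$ and $a(u)=(1-u^2)/4$. For $\varepsilon>0$ and $t\in\mathbf R$ define on $S\times S$
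$$g_{\varepsilon,t}\big((\xi,s),(\eta,s')\big)=\varepsilon(s-s')+t\,\langle D\eta+a,\xi\rangle .$$
This function is bounded, biaffine and separately continuous.

**Lemma 4.5** (i) *The function $g_{\varepsilon,t}$ has exactly one saddle point.*

(ii) *Let $tt'<0$ and $|t|,|t'|\ge4\varepsilon$. Then there is no pair $(p,q)\in S\times S$ such that $p$ minimizes $g_{\varepsilon,t}(\cdot,q)$ and $q$ maximizes $g_{\varepsilon,t'}(p,\cdot)$.*

**Proof.** A best reply of the minimizer has $s=\|\xi\|^2$, with $\xi$ the metric projection of $-t(D\eta+a)/(2\varepsilon)$ onto the unit ball. A best reply of the maximizer for the parameter $t'$ has $s'=\|\eta\|^2$, with $\eta$ the projection of $t'D\xi/(2\varepsilon)$.

(i) A saddle point exists by Sion's theorem. The set of saddle points is a product set and best replies are unique, so there is only one.

(ii) Such a pair would satisfy $\xi=-\operatorname{sgn}(t)\,\gamma\,(D\eta+a)$ and $\eta=\operatorname{sgn}(t')\,\gamma'D\xi$, where, with $1/0=\infty$,
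$$\gamma=\min\Big\{\frac{|t|}{2\varepsilon},\frac1{\|D\eta+a\|}\Big\}\ge\frac45,\qquad\gamma'=\min\Big\{\frac{|t'|}{2\varepsilon},\frac1{\|D\xi\|}\Big\}\ge1 .$$
Since $tt'<0$, it follows that
$$(1-\gamma\gamma'u^2)\,\xi(u)=-\operatorname{sgn}(t)\,\gamma\,(1-u^2)/4\qquad\text{a.e.}$$
If $\gamma\gamma'>1$, then $\xi$ has a pole inside $(0,1)$ and is not square integrable. If $\gamma\gamma'\le1$, then $\gamma\le1$ and $|\xi(u)|\le1/4$. This gives $\gamma'\ge2$ and $\gamma\gamma'\ge8/5$, a contradiction. ■

**Proof of Theorem 4.1.** The players will play one main game and countably many auxiliary games at the same time.

*The main game.* Let $P=[0,1]^2\times[-2,2]^3$, and let $\Omega$ be as in Lemma 4.4. For a small $\delta>0$ take $\theta$, $W$ and $Q$ from Lemmas 4.3 and 4.4. For $p,q\in P$ and $\pi\in\mathbf R^5$ put
$$\begin{aligned}k(p,q;\pi)={}&\lambda_1q_2+p_1\lambda_2-p_1q_2-w_1-w_2-w_3\\&+\theta(p)+\langle Q(p,q),\pi-p\rangle+\delta\big(|p-\pi|^2-|q-\pi|^2\big).\end{aligned}$$
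For $\pi\in P$ and $\pi'\in\mathbf R^5$ we have
$$k(\pi,q;\pi)=W(\pi)-\delta|q-\pi|^2,\qquad k(p,\pi;\pi)=W(\pi)+\delta|p-\pi|^2, \tag{9}$$
$$k(\pi,\pi;\pi')=W(\pi)+\langle\nabla W(\pi),\pi'-\pi\rangle . \tag{10}$$

The function $k(p,q;\cdot)$ is affine, so it has a unique representation
$$k(p,q;\pi)=\sum_{i=1}^3\big(\lambda_iA^0_i(p,q)-w_iB^0_i(p,q)\big). \tag{11}$$
The coefficients are Borel and separately continuous. They satisfy $|A_i^0|\le1+C\delta$ and $|B_i^0-1|\le C\delta$, with $C$ independent of $\delta$.

*The auxiliary games.* These have payoffs $G=(G_1,G_2,G_3)$ of two kinds:

1. $G_i=g_{\varepsilon,\,\mathbf 1_{i=j}-r}$ on $S\times S$, for each $j\in\{1,2\}$ and all rational $r,\varepsilon\in(0,1)$;
2. $G_i(\xi,\eta)=\xi\eta+\mathbf 1_{i=j}\,\xi/2$ on $[-1,1]^2$, for each $j\in\{1,2,3\}$.

For $\lambda\in\overline T$, the weighted payoff $\sum_i\lambda_iG_i$ equals $g_{\varepsilon,\lambda_j-r}$ in the first case and $\xi(\eta+\lambda_j/2)$ in the second. In both cases it has exactly one saddle point. In the second case this point is $(0,-\lambda_j/2)$.

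Enumerate these games as $G^n:S_n\times S_n\to\mathbf R^3$. Choose $\omega_n>0$ with $2\sum_n\omega_n\max_i\sup|G_i^n|\le\delta$.

*The whole game.* Let $\mathcal M(P)$ be the set of Borel probability measures on $P$, with the weak\* topology, and put
$$X=Y=\mathcal M(P)\times\prod_n(S_n\times S_n).$$
For $x=(\alpha,(x_n,x_n')_n)$ and $y=(\beta,(y_n,y_n')_n)$ define
$$A_i(x,y)=\iint A_i^0\,d\alpha(p)\,d\beta(q)+\sum_n\omega_n\big[G_i^n(x_n,y_n)-G_i^n(y_n',x_n')\big], \tag{12}$$
$$B_i(x,y)=\iint B_i^0\,d\alpha(p)\,d\beta(q).$$

These functions are bounded and biaffine. They are separately continuous: the series converges uniformly, and the integral of $A_i^0$ or $B_i^0$ in one variable is continuous in the other by dominated convergence. For $\delta$ small enough we have $B_i>0$, $\sup B_i\le\kappa\inf B_i$ and $|f_i|\le2$.

*Nonexistence.* Suppose that $(x,y)$ is an efficient saddle point, with value $z$. Put $\Phi_i=A_i-z_iB_i$. Then $\Phi_i$ has the sign of $f_i-z_i$, and $\Phi(x,y)=0$. The convex set $\Phi(X,y)$ contains no vector $\ll0$, and the convex set $\Phi(x,Y)$ contains no vector $\gg0$. By separation there exist $\lambda,\lambda'\in\overline T$ such that
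$$x\text{ minimizes }\sum_i\lambda_i\Phi_i(\cdot,y),\qquad y\text{ maximizes }\sum_i\lambda_i'\Phi_i(x,\cdot).$$
These payoffs are additive over the factors of $X$ and $Y$, so each player gives a best reply in every component game.

If $\lambda\ne\lambda'$, then $\lambda_j\ne\lambda_j'$ for some $j\in\{1,2\}$. Take a rational $r$ strictly between these numbers, and a rational $\varepsilon>0$ such that $4\varepsilon$ is less than the distance from $r$ to either of them. The corresponding pair $(x_n,y_n)$ contradicts Lemma 4.5(ii). Hence $\lambda=\lambda'$.

It follows that both $(x_n,y_n)$ and $(y_n',x_n')$ are saddle points of $\sum_i\lambda_iG_i^n$. By uniqueness they coincide, so the series in (12) vanishes at $(x,y)$.

If $\lambda_j=0$ for some $j$, then $x_n=y_n=0$ in the game of the second kind with this $j$. Changing $x_n$ to $-1$ decreases $f_j$ and leaves the other criteria unchanged, contrary to efficiency. Hence $\lambda\in T$.

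Put $\pi=\pi_z(\lambda)$. Since $|z_i|\le2$, we have $\pi\in P$. By (11), $(\alpha,\beta)$ is a saddle point of the mixed extension of $k(\cdot,\cdot\,;\pi)$. Comparing each of $\alpha,\beta$ with the point mass at $\pi$ and using (9), we obtain
$$W(\pi)+\delta\int|p-\pi|^2d\alpha\ \le\ \iint k(p,q;\pi)\,d\alpha\,d\beta\ \le\ W(\pi)-\delta\int|q-\pi|^2d\beta .$$
So both $\alpha$ and $\beta$ are the point mass at $\pi$. By (10), (11) and (12), for every $\ell\in\mathbf R^2$,
$$W(\pi)+\langle\nabla W(\pi),\pi_z(\ell)-\pi\rangle=k(\pi,\pi;\pi_z(\ell))=\sum_{i=1}^3\ell_i\,\Phi_i(x,y)=0 .$$
Differentiating in $\ell$ shows that $\lambda\in T$ is a critical point of $W\circ\pi_z$. This contradicts Lemma 4.3. ■

Combining the results, we obtain the announced classification.

**Theorem 4.6 (Efficient saddle point theorem).** *Let $m\ge1$ and $1\le\kappa<\infty$. The following assertions are equivalent:*

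- (i) *for all nonempty compact convex sets $X,Y$, every $\kappa$-saddle function $f:X\times Y\to\mathbf R^m$ has an efficient saddle point;*
- (ii) *$m\le2$ or $\kappa=1$.*

**Proof.** If $m=1$ or $\kappa=1$, apply Sion's theorem to $\sum_if_i$. The case $m=2$ is Theorem 3.1. If $m\ge3$ and $\kappa>1$, take the function of Theorem 4.1 and repeat its last coordinate. ■

Example 3.4 uses a discontinuity in $x$. We do not know whether two separately continuous criteria which are only semistrictly quasiconvex-quasiconcave must have an efficient saddle point.

## REFERENCES

[B-S] C. R. Bector, C. Singh, *B-vex functions*, J. Optim. Theory Appl., 71 (1991), 237–253.

[El] M. Elekes, *Level sets of differentiable functions of two variables with non-vanishing gradient*, J. Math. Anal. Appl., 270 (2002), 369–382.

[Ev] L. C. Evans, *Some min-max methods for the Hamilton–Jacobi equation*, Indiana Univ. Math. J., 33 (1984), 31–50.

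[F] F. Ferro, *A minimax theorem for vector-valued functions*, J. Optim. Theory Appl., 60 (1989), 19–31.

[G] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl., 22 (1968), 618–630.

[G-T] P. Gr. Georgiev, T. Tanaka, *Minimax theorems for vector-valued multifunctions*, RIMS Kôkyûroku, Kyoto University.

[K] V. Komornik, *Minimax theorems for upper semicontinuous functions*, Acta Math. Acad. Sci. Hungar., 40 (1982), 159–163.

[L-V] D. T. Luc, C. Vargas, *A saddlepoint theorem for set-valued maps*, Nonlinear Anal., 18 (1992), 1–7.

[Na] J. Nash, *Non-cooperative games*, Ann. of Math., 54 (1951), 286–295.

[Ne] J. von Neumann, *A model of general economic equilibrium*, Rev. Econom. Stud., 13 (1945), 1–9.

[Ni] J. W. Nieuwenhuis, *Some minimax theorems in vector-valued functions*, J. Optim. Theory Appl., 40 (1983), 463–475.

[Sh] L. S. Shapley, *Equilibrium points in games with vector payoffs*, Naval Res. Logist. Quart., 6 (1959), 57–61.

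[Si] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), 171–176.

[T1] T. Tanaka, *Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions*, J. Optim. Theory Appl., 81 (1994), 355–377.

[T2] T. Tanaka, *Generalized semicontinuity and existence theorems for cone saddle points*, Appl. Math. Optim., 36 (1997), 313–322.
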